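# A Modified Cholesky Factorization with the Optimal A Priori Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A modified Cholesky factorization of a symmetric $n\times n$ matrix $A$ factors $A+E$, where the non-negative diagonal matrix $E$ vanishes when $A$ is safely positive definite. Let $\gamma$ and $\xi$ be the largest magnitudes of the diagonal and off-diagonal elements of $A$. The method of Schnabel and Eskow bounds $\|E\|_\infty$ by about $n(\gamma+\xi)$. We give a method for which $\|E\|_\infty\le\gamma+(n-1)\xi+\delta$, where $\delta>0$ is the smallest pivot allowed. Apart from $\delta$, no smaller bound in terms of $n$, $\gamma$ and $\xi$ is possible. For any fixed $\varepsilon>0$, the method also ensures that $\|E\|_\infty$ exceeds $\max\{0,-\lambda_{\min}(A)\}$ by at most $\delta$ plus $\varepsilon$ times the Frobenius norm of the off-diagonal part of $A$.

The bounds on the cost beyond one Cholesky factorization do not depend on $\delta$. This cost is $O(n^2\log^3 n)$ for a deterministic version, and $O(n^2)$ in expectation for a randomized version whose output always satisfies the bounds. A deterministic version with extra cost $O(n^2)$ has the bound $(n-1)\xi+O(\sqrt n\log n)\gamma+\delta$. The results are for exact arithmetic, and the constants in the costs are large.

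## 1. Introduction

Modified Cholesky factorizations go back to Gill and Murray [1974] and to Gill, Murray, and Wright [1981] (GMW81 below). They turn a symmetric matrix $A\in R^{n\times n}$ into a positive definite matrix $A+E$ while it is being factored, without knowing beforehand whether any change is needed. Schnabel and Eskow [1990] (SE90 below) reduced the a priori bound on $\|E\|_\infty$ from order $n^2$ to about $n(\gamma+\xi)$, where $\gamma=\max_i|A_{ii}|$ and $\xi=\max_{i\ne j}|A_{ij}|$. However, no matrix needs a shift of more than $\gamma+(n-1)\xi$ to become positive semi-definite. The term $n\gamma$ is the price that SE90 pays for leaving positive definite matrices unchanged.

We show that this price need not be paid. Write $A=D+N$, where $D$ is the diagonal part of $A$. Let $\lambda_1$ denote the smallest eigenvalue, and put

$$\omega=\|N\|_F\le 2(n-1)\xi,\qquad Minadd=\max\{0,-\lambda_1(A)\}.$$

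Given a pivot tolerance $\delta>0$ and a fixed $\varepsilon\in(0,\frac12]$, the new factorization returns $E=0$ whenever $\lambda_1(A)\ge\delta$, and always satisfies

$$\|E\|_\infty\le\delta+\min\{\gamma+(n-1)\xi,\ Minadd+\varepsilon\omega\}.\tag{1.1}$$

Its extra cost is $O(n^2\log^3n)$ operations deterministically, or $O(n^2)$ in expectation, with constants that depend only on $\varepsilon$. If both determinism and extra cost $O(n^2)$ are required, we obtain a weaker bound, in which the term $n\gamma$ of SE90 is reduced to $O(\sqrt n\log n)\gamma$.

Sections 2 and 3 recall why such bounds matter and what makes them difficult. Section 4 reviews SE90 and later work, and shows that the gap between SE90 and (1.1) can really be a factor of order $n$. Section 5 develops the deterministic algorithm and proves the main theorem. Section 6 gives the randomized version, and Section 7 concludes.

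We count arithmetic operations, comparisons and square roots in exact arithmetic. *Extra* operations are those beyond one standard Cholesky factorization, and fast matrix multiplication is not used. We assume $\omega>0$, since diagonal matrices are trivial, and we set $p=\lceil\log_2n\rceil$. Factorizations are understood up to a symmetric permutation. We write $\langle X,Y\rangle=\mathrm{tr}(X^TY)$, and $X\preceq Y$ if $Y-X$ is positive semi-definite.

## 2. The Role of the Bound in Optimization Algorithms

A line search Newton method with Hessian $A$ and gradient $g$ uses the direction $-(A+E)^{-1}g$. Fast local convergence relies on having $E=0$ near a strong minimizer, even if the Hessian there is badly conditioned. Thus $\delta$ should be small, and making it small should not increase the cost.

Global convergence theory requires, among other things, that $\|E\|$ be bounded in terms of $A$. A needlessly large $E$ hides the curvature information in $A$ and can produce very short steps. The a priori bound limits this effect.

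## 3. Goals and Challenges

If $A+E$ is positive definite, then $\|E\|_\infty\ge Minadd$. For a symmetric matrix $S$, let

$$G(S)=\max\Big\{0,\ \max_i\Big(\sum_{j\ne i}|S_{ij}|-S_{ii}\Big)\Big\}.$$

By Gerschgorin's theorem $S+G(S)I\succeq0$, so

$$Minadd\le G(A)\le\gamma+(n-1)\xi.\tag{3.1}$$

Let $\mathbf 1$ be the vector of ones. The matrix $A=(\xi-\gamma)I-\xi\mathbf 1\mathbf 1^T$ gives equality throughout (3.1). Hence $\gamma+(n-1)\xi$ is the smallest possible a priori bound, for every $n$, $\gamma$ and $\xi$.

There are two expensive ways to reach it. One can attempt a Cholesky factorization and start again on failure, but this may waste order $n^3$ operations. One can also estimate $\lambda_1(A)$ first, for instance by the randomized Lanczos method (Kuczyński and Woźniakowski [1992]). The estimate must then separate $\lambda_1(A)\ge\delta$ from $\lambda_1(A)\le0$, and the iteration bound grows like $(\|A\|_2/\delta)^{1/2}\log n$.

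An inexpensive method therefore begins eliminating before it knows whether $A$ is positive definite. Elimination can greatly magnify a small negative eigenvalue, and the challenge is to notice this in time. We can afford only about $n$ extra operations per iteration, which is too few even to read the remaining submatrix.

We use the following notation. Rows and columns keep their original labels. After $k$ unmodified iterations with positive pivots, $R_k$ is the set of indices not yet eliminated, and $S_k$ is the remaining submatrix (the Schur complement), with $S_0=A$. The value of the pivot when index $i$ is eliminated is $d_i$. The principal submatrix of $X$ on a set $R$ is $X[R]$. In sums and inner products, submatrices are padded with zeros. For $t\le k$, define

$$D_k=D[R_k],\qquad Q_{t,k}=S_t[R_k]-S_k,\qquad P_k=Q_{0,k}.$$

Each iteration subtracts a positive semi-definite matrix, so

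$$0\preceq Q_{t,k}\preceq P_k,\qquad\text{and}\qquad P_k\preceq A[R_k]\ \text{ if $A$ is positive definite.}\tag{3.2}$$

## 4. The Modified Cholesky Factorization of Schnabel and Eskow

SE90 has two phases. The first performs standard iterations, pivoting on the largest diagonal element, for as long as all diagonal elements stay at least $\tau\gamma$, where $\tau$ is a small constant. The second modifies the remaining submatrix $S_k$ using Gerschgorin bounds. Theorem 5.3.2 of SE90 states that

$$\|E\|_\infty\le G(S_k)+\frac{2\tau}{1-\tau}\big(G(S_k)+\gamma\big),\qquad G(S_k)\le(n-k-1)(\gamma+\xi)\ \text{ if }k\ge1.\tag{4.1}$$

The second inequality holds for any pivot order, provided that the diagonal of $S_k$ is non-negative (SE90, Theorem 5.2.1).

Schnabel and Eskow [1999] later relaxed the test that ends the first phase. Fang and O'Leary [2008] survey the subject and give further two-phase methods whose bounds are of order $n$ times the largest element of $A$. To our knowledge, these are the best published a priori bounds for a diagonal $E$ at quadratic extra cost independent of the tolerance. The methods of Moré and Sorensen [1979], Cheng and Higham [1998], and Reimer [2018] also change off-diagonal elements.

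The term $n\gamma$ in (4.1) cannot be removed by a sharper analysis.

**Proposition 4.1.** Let $n\ge6$, let $m$ be an integer with $n/2\le m<n$, and let $A=I-\mathbf 1\mathbf 1^T/m$. Then $\gamma+(n-1)\xi<3$ and $Minadd=G(A)=(n-m)/m$. If the first $m-2$ pivots are not modified and $A+E$ is positive definite, then $\|E\|_\infty>(n-m)/2$.

**Proof.** The first statements follow from $\gamma=1-1/m$, $\xi=1/m$ and $\lambda_1(A)=1-n/m$. One iteration changes $I-\mathbf 1\mathbf 1^T/s$ into $I-\mathbf 1\mathbf 1^T/(s-1)$, of order one less. So $S_{m-2}=I-\mathbf 1\mathbf 1^T/2$ has order $n-m+2$, and its smallest eigenvalue is $-(n-m)/2$. □

During these $m-2$ iterations, all diagonal elements stay at least $1/2$ and the multipliers have magnitude at most $1/2$. Consequently GMW81, SE90 and the later two-phase methods leave these pivots unchanged. For $m=n/2$ they all produce $\|E\|_\infty>n/4$, although $Minadd=1$.

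A preliminary eigenvalue estimate of fixed accuracy is not a remedy. For $m=n-\lceil\sqrt n\rceil$, $Minadd$ tends to zero while $\|E\|_\infty>\sqrt n/2$.

## 5. The New Modified Cholesky Factorization

We keep the two-phase structure of SE90 and its test on the diagonal, and add two techniques. The first is a pivoting strategy that limits how far the submatrices of a positive definite matrix can move (Section 5.1). The second is a monitor that keeps $\lambda_1(S_k)\ge-\eta$ throughout the first phase, for a prescribed $\eta>0$. It occasionally inspects the whole submatrix (Section 5.2), and otherwise reads only diagonal blocks (Section 5.3). If the monitor has too much work to do, the limits of Section 5.1 prove that $A$ is not positive definite, and the first phase can end. Section 5.4 assembles the algorithm.

We assume that

$$\eta\ge\tfrac12n^{-1/5}\omega.\tag{5.1}$$

This assumption is used only in counting operations.

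### 5.1 A Pivoting Strategy That Limits the Change in the Submatrices

Suppose that the diagonal of $A$ is positive. We divide the indices into classes by repeating the following step. Let $c$ be the largest diagonal element among the unassigned indices. Form a class from all unassigned $i$ with $A_{ii}>c/2$, and set $c_i=c$ for them. We call $c$ the *leader* of the class. Then $A_{ii}\le c_i<2A_{ii}$, and distinct leaders differ by a factor of at least 2.

Let $x_i^k=(S_k)_{ii}/A_{ii}$. We pivot on the index $i\in R_k$ that maximizes $c_ix_i^k$, taking the smallest such index in case of ties. This costs $O(n^2)$ operations in total. Its analysis starts from the case of a unit diagonal.

**Lemma 5.1.1.** If $H=\begin{bmatrix}B&C^T\\ C&F\end{bmatrix}$ is positive definite with unit diagonal, then $\mathrm{tr}(CB^{-1}C^T)\le2\|H-I\|_F^2$.

**Proof.** Let $Y=CB^{-1/2}$, and put

$$t=\|Y\|_F^2,\quad y=\|YY^T\|_F=\|Y^TY\|_F,\quad b=\|B-I\|_F,\quad f=\|F-I\|_F.$$

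Since $YY^T\preceq F$, we have $y^2\le\langle YY^T,F\rangle\le t+yf$, and hence $y^2\le2t+f^2$. Since $\|C\|_F^2=\langle Y^TY,B\rangle$,

$$t=\|C\|_F^2+\langle Y^TY,I-B\rangle\le\|C\|_F^2+b^2+\frac{y^2}4\le\|C\|_F^2+b^2+\frac t2+\frac{f^2}4.$$

Thus $t\le2\|C\|_F^2+2b^2+f^2/2\le2\|H-I\|_F^2$. □

**Theorem 5.1.2.** Let $T=\min\{n\gamma^2,\ 22(p+1)\omega^2\}$. If $A$ is positive definite and the above pivoting strategy is used, then

$$\|S_k-D_k\|_F\le7\omega\quad\text{for every }k,\tag{5.1.1}$$

$$\sum_{i=1}^nA_{ii}(A_{ii}-d_i)\le T.\tag{5.1.2}$$

**Proof.** Note that $0<x_i^k\le1$. For a leader $c$, let $h_c$ be the sum of $A_{ij}^2/(A_{ii}A_{jj})$ over all ordered pairs $i\ne j$ with $c_i,c_j\ge c$. Summing a geometric series over the leaders gives

$$\sum_cc^2h_c\le\frac43\sum_{i\ne j}A_{ij}^2\,\frac{\min\{c_i,c_j\}^2}{A_{ii}A_{jj}}\le\frac{16}3\omega^2.\tag{5.1.3}$$

We claim that for every leader $c$ and every $k$,

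$$\sum_{i\in R_k,\ c_i=c}(1-x_i^k)\le4h_c.\tag{5.1.4}$$

Let $k^*\le n$ be the first $k$ for which $c_ix_i^k\le c/2$ for all $i\in R_k$. Suppose that $k\le k^*$. Each of the first $k$ pivot indices $j$ then has $c_j>c/2$, and therefore $c_j\ge c$. Take the principal submatrix of $A$ on these indices and the remaining members of the class, and scale it to have unit diagonal. Lemma 5.1.1 shows that the sum in (5.1.4) is at most $2h_c$.

At $k=k^*$ each term of the sum is at least $1/2$, so at most $4h_c$ members of the class remain. No term ever exceeds 1, so (5.1.4) also holds for $k>k^*$.

From (5.1.3) and (5.1.4),

$$\langle P_k,D\rangle=\sum_{i\in R_k}A_{ii}^2(1-x_i^k)\le4\sum_cc^2h_c\le22\omega^2.$$

By (3.2), $\|P_k\|_F^2\le\langle P_k,D\rangle+\langle P_k,N\rangle$. Since $S_k-D_k=N[R_k]-P_k$,

$$\|S_k-D_k\|_F^2\le\omega^2-2\langle P_k,N\rangle+\|P_k\|_F^2\le\omega^2+2\langle P_k,D\rangle\le45\omega^2.$$

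This proves (5.1.1).

Now suppose that $i$ is chosen as pivot when $u$ members of its class remain, including $i$. It has the largest value of $x^k_j$ among them, so (5.1.4) gives $1-d_i/A_{ii}\le4h_{c_i}/u$. Multiply by $A_{ii}^2\le c_i^2$ and sum over $i$. Using $\sum_{u\le n}1/u\le p+1$ and (5.1.3), we find that the sum in (5.1.2) is at most $22(p+1)\omega^2$. It is also at most $n\gamma^2$, since every term is at most $\gamma^2$. □

### 5.2 Inspecting the Remaining Submatrix

We need a rough estimate of $\lambda_1(S_k)$ whose error does not depend on the size of the diagonal. The compression step in the next proof is the Frequent Directions algorithm of Ghashami, Liberty, Phillips, and Woodruff [2016]. We repeat their argument in a form that avoids exact singular value decompositions.

**Lemma 5.2.1.** Assume (5.1). Let $S$ be symmetric of order at most $n$, with off-diagonal part $M$ satisfying $\|M\|_F\le7\omega$. Then a number $\mu$ with $\mu\le\lambda_1(S)\le\mu+\eta/4$ can be computed deterministically in $O(n^2(1+\omega^2/\eta^2))$ operations.

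**Proof.** Put $\rho=\eta/12$, $r=\lceil98\omega^2/\rho^2\rceil$ and $\zeta=49\omega^2/(nr)$. By (5.1), $r=O(n^{2/5})$.

We maintain a matrix $B$ with $r$ rows, initially zero. In each round, stack $B$ on the next $r$ rows of $M$, padded with zero rows if necessary, and call the result $W$. Apply rotations to the rows of $W$ until the off-diagonal part of $WW^T$ has Frobenius norm at most $\zeta$. Order the rows so that their squared norms satisfy $w_1\ge\dots\ge w_{2r}$. Let $\beta=w_{r+1}$ and $\Theta=\mathrm{diag}(\min\{1,\beta/w_i\})$, reading $0/0$ as 1. The last $r$ rows of $(I-\Theta)^{1/2}W$ vanish, and its first $r$ rows become the new $B$.

The loss in this round, $W^TW-B^TB=W^T\Theta W$, is positive semi-definite. Its trace is $\sum_i\min\{w_i,\beta\}\ge r\beta$, and its 2-norm is $\|\Theta^{1/2}WW^T\Theta^{1/2}\|_2\le\beta+\zeta$. There are at most $n$ rounds, and the losses sum to $M^TM-B^TB$, whose trace is at most $49\omega^2$. Hence the final $B$ satisfies

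$$\|M^TM-B^TB\|_2\le49\omega^2/r+n\zeta\le\rho^2.\tag{5.2.1}$$

The rotations are found by the classical Jacobi method applied to $WW^T$. Each of its steps costs $O(r^2)$ operations and multiplies the squared off-diagonal norm by at most $1-1/(r(2r-1))$ (Golub and Van Loan [2013], Section 8.5). Since $\|W\|_F\le7\omega$, $O(r^2\log n)$ steps suffice. We accumulate the rotations before applying them to $W$. The $O(n/r)$ rounds then cost $O(n^2r+nr^3\log n)=O(n^2r)$ operations.

Let the columns of $U$ be an orthonormal basis of the row space of $B$. Put $\Pi=I-UU^T$ and $\hat S=S-\Pi M\Pi$. By (5.2.1), $\|M\Pi\|_2\le\rho$, so $|\lambda_1(S)-\lambda_1(\hat S)|\le\rho$. Moreover,

$$\hat S=\mathrm{diag}(S)+YKY^T,\qquad Y=[U,\ MU],\qquad K=\begin{bmatrix}-U^TMU&I\\ I&0\end{bmatrix},$$

and $Y$ and $K$ are computed in $O(n^2r)$ operations.

A Cholesky iteration preserves this form. If the pivot is $d$ and its row of $Y$ is $y^T$, the iteration deletes that row and replaces $K$ by $K-Kyy^TK/d$. So we can test whether $\hat S-sI$ is positive definite in $O(nr^2)$ operations. Since $\lambda_1(\hat S)$ is within $7\omega+\rho$ of $\min_iS_{ii}$, $O(\log 2r)$ bisection steps yield $s$ with $s\le\lambda_1(\hat S)\le s+\rho$. Take $\mu=s-\rho$. □

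To *inspect* $S_k$, we first check that $\|S_k-D_k\|_F\le7\omega$. If so, we compute $\mu$ and check that $\mu\ge-\eta/4$. The matrix *passes* if both checks succeed. A matrix that passes has $\lambda_1(S_k)\ge-\eta/4$. If $A$ is positive definite, then every $S_k$ passes, by (5.1.1) and Lemma 5.2.1.

### 5.3 Using Diagonal Blocks to Decide When to Inspect

Add dummy indices, with zero rows and columns, so that there are $2^p$ indices. For each *level* $\ell=0,\dots,p$ we use a partition of the indices into $b_\ell=2^{p-\ell}$ blocks of size $2^\ell$. Let $X^{[\ell]}$ denote the corresponding block diagonal part of $X$. The following facts come from two standard arguments, greedy graph bisection and the pinching inequality.

**Lemma 5.3.1.** The partitions can be chosen in $O(n^2)$ operations so that $\|N^{[\ell]}\|_F^2\le\omega^2/b_\ell$ for all $\ell$. Moreover, if $X\succeq0$, then $X\preceq b_\ell X^{[\ell]}$.

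**Proof.** Start from the single block of level $p$, and halve each block as follows. Take its indices two at a time, and send one to each half. Each weight $N_{ij}^2$ that joins the pair to an index already placed is kept inside a half by exactly one of the two possible assignments. Choose the assignment that keeps less total weight. Then at most half of the weight of the block survives. The work for a block is proportional to its squared size, and these amounts sum to $O(n^2)$.

For the second statement, split a vector $v$ into its $b_\ell$ block components $v_J$. Then $v^TXv=\|\sum_JX^{1/2}v_J\|_2^2\le b_\ell\sum_Jv_J^TXv_J$. □

Each level has a threshold and a quota,

$$\phi_\ell=\frac{\eta^2}8\Big(\frac1{p+1}+\frac1{4\sqrt{b_\ell}}\Big),\qquad Quota_\ell=\frac{2(b_\ell T+\omega^2)}{\phi_\ell}.$$

Note that $\sum_\ell\phi_\ell\le\eta^2/4$. Level $\ell$ stores a time $t_\ell$, initially 0, and a copy of $S_{t_\ell}^{[\ell]}$. We also keep a copy of $A$.

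When a new submatrix $S_k$ has been computed, the *monitor* examines the levels in the order $\ell=0,1,\dots,p$, as follows.

1. If $b_\ell\langle Q_{t_\ell,k}^{[\ell]},P_k\rangle\le\phi_\ell$, it accepts $S_k$ and examines no further levels.
2. Otherwise level $\ell$ *fires*: $t_\ell$ is set to $k$ and the stored copy is renewed. If the level has now fired more than $Quota_\ell$ times, $S_k$ is rejected. If not, the monitor goes on to the next level.
3. If all levels fire within their quotas, $S_k$ is inspected. It is accepted if it passes, and rejected otherwise.

The monitor is not used again after a rejection.

**Theorem 5.3.2.** Assume (5.1). Suppose that $A$ has a positive diagonal and passes inspection. Let the monitor be applied to $S_1,S_2,\dots$, computed with positive pivots chosen as in Section 5.1. Then:

(a) Every accepted $S_k$ satisfies $\lambda_1(S_k)\ge-\eta$.

(b) If $A$ is positive definite, no $S_k$ is rejected.

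(c) The total cost of the monitor, including the inspection of $A$, is

$$O\left(n^2\left[\Big(1+\frac{\omega^2}{\eta^2}\Big)\Big(1+\frac{\omega^2+T}{\eta^2}\Big)+\frac{p^2T}{\eta^2}\right]\right).\tag{5.3.1}$$

**Proof.** (a) Consider the moment just after $S_k$ is accepted, and put $t_{-1}=k$. A level fires only when all lower levels do, so $t_p\le\dots\le t_0\le t_{-1}$.

Fix $\ell$, and write $s=t_{\ell-1}$ and $Y=Q_{t_\ell,s}$. If $t_\ell=s$, then $Y=0$. Otherwise level $\ell$ was examined at time $s$ and did not fire. In both cases, Lemma 5.3.1 and $P_s\succeq0$ give

$$\langle Y,P_s\rangle\le b_\ell\langle Y^{[\ell]},P_s\rangle\le\phi_\ell.$$

Let $X=Q_{t_p,t_\ell}[R_s]$. Then $X+Y=Q_{t_p,s}\preceq P_s$ and $Y\succeq0$, so

$$\|Q_{t_p,t_{\ell-1}}\|_F^2\le\|X\|_F^2+2\langle Y,X+Y\rangle\le\|Q_{t_p,t_\ell}\|_F^2+2\phi_\ell.$$

Summing over $\ell$ gives $\|Q_{t_p,k}\|_F^2\le\eta^2/2$. The matrix $S_{t_p}$ passed inspection, and $S_k=S_{t_p}[R_k]-Q_{t_p,k}$. Therefore $\lambda_1(S_k)\ge-\eta/4-\eta/\sqrt2>-\eta$.

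(b) All inspections are passed, so only the quotas need checking. Suppose that level $\ell$ fires at times $k_1<\dots<k_s$, and let $k_0=0$. Define

$$Y_j=Q_{k_{j-1},k_j}^{[\ell]},\qquad Z=\sum_{j=1}^sY_j,\qquad\Psi=\sum_{j=1}^s\langle Y_j,P_{k_j}\rangle.$$

The firing rule gives $\Psi\ge s\phi_\ell/b_\ell$.

The matrix $Y_j$ is block diagonal and is supported on $R_{k_j}$. On that set, $P_{k_j}^{[\ell]}$ agrees with $Y_1+\dots+Y_j$. Hence

$$\Psi=\sum_{i\le j}\langle Y_i,Y_j\rangle\ge\tfrac12\|Z\|_F^2.$$

The element $Z_{ii}$ is a sum of decreases of the $i$th diagonal element over disjoint time intervals, all before its elimination. So $0\le Z_{ii}\le A_{ii}-d_i$, and (5.1.2) gives $\langle Z,D\rangle\le T$. Since $Y_j\succeq0$, it follows from (3.2) and Lemma 5.3.1 that

$$\Psi\le\langle Z,A\rangle=\langle Z,D\rangle+\langle Z,N^{[\ell]}\rangle\le T+\tfrac14\|Z\|_F^2+\|N^{[\ell]}\|_F^2\le T+\frac\Psi2+\frac{\omega^2}{b_\ell}.$$

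Thus $\Psi\le2(T+\omega^2/b_\ell)$, and so $s\le Quota_\ell$.

(c) Examining level $\ell$ and renewing its copy costs $O(2^\ell n)$ operations. Level 0 is examined at most $n$ times. Level $\ell+1$ is examined at most $Quota_\ell$ times, whether or not $A$ is positive definite. We have $\phi_\ell\ge\eta^2/(8(p+1))$ and $\phi_\ell\ge\eta^2/(32\sqrt{b_\ell})$, so

$$\sum_\ell2^\ell n\,Quota_\ell=2^{p+1}n\sum_\ell\Big(\frac T{\phi_\ell}+\frac{\omega^2}{b_\ell\phi_\ell}\Big)=O\Big(n^2\,\frac{p^2T+\omega^2}{\eta^2}\Big).$$

Finally, there are at most $1+Quota_p\le1+64(T+\omega^2)/\eta^2$ inspections, and Lemma 5.2.1 bounds the cost of each. □

### 5.4 The Complete Algorithm

Since the monitor supplies a lower bound on $\lambda_1(S_k)$, the second phase needs only a single shift.

**Algorithm 5.4.1 -- Monitored Modified Cholesky Factorization**

```
Given A symmetric, δ > 0 and η > 0

k := 0 ;  compute μ for A by Lemma 5.2.1
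If μ < -η/4 or some A_ii < δ
    then σ := max{0, -μ} and go to Phase Two
    else σ := η
(* Phase One *)
    While k < n do
        choose the pivot as in Section 5.1
        perform one standard iteration, giving S_{k+1}
        If k+1 < n and (S_{k+1} has a diagonal element < δ,
                        or else the monitor rejects S_{k+1})
            then undo this iteration and go to Phase Two
            else k := k+1
    Stop, with E = 0
(* Phase Two *)
    add δ + min{σ, G(S_k)} to each diagonal element of S_k
    finish the standard factorization, pivoting on the largest diagonal
```

**Theorem 5.4.2.** Let $A\in R^{n\times n}$ be symmetric, let $\delta>0$, and let $\eta$ satisfy (5.1). Algorithm 5.4.1 computes a factorization $LL^T$ of $A+E$, where $E$ is a non-negative diagonal matrix and $L_{jj}^2\ge\delta$ for all $j$. Its extra cost is given by (5.3.1).

If $A$ is positive definite and its pivots under the strategy of Section 5.1 are all at least $\delta$, then $E=0$. In particular, $E=0$ if $\lambda_1(A)\ge\delta$. In all cases,

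$$\|E\|_\infty\le\delta+\max\big\{\eta,\ \min\{G(A),\ Minadd+\eta/4\}\big\}.\tag{5.4.1}$$

**Proof.** Suppose that Phase Two is entered from the initial test. By Lemma 5.2.1, $Minadd\le\sigma\le Minadd+\eta/4$. Suppose instead that it is entered from Phase One. Then $A$ passed inspection, $\sigma=\eta$, and $S_k$ either equals $A$ or was accepted. By Theorem 5.3.2(a), $\lambda_1(S_k)\ge-\eta$.

In both cases $S_k+\min\{\sigma,G(S_k)\}I\succeq0$, and the amount added satisfies (5.4.1). The pivots of a positive definite matrix are at least its smallest eigenvalue, so the pivots of Phase Two are at least $\delta$. Those of Phase One are at least $\delta$ because of the tests on the diagonal.

If $A$ is positive definite and all $d_i\ge\delta$, then $\mu>-\eta/4$, and $(S_k)_{ii}\ge d_i\ge\delta$ for all $i\in R_k$. By Theorem 5.3.2(b) nothing is rejected, so $E=0$.

Pivot selection, the tests on the diagonal, one undone iteration and the evaluation of $G(S_k)$ cost $O(n^2)$ operations. The remaining extra cost is bounded by Theorem 5.3.2(c). □

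When Phase Two is entered, we also have $\|E\|_\infty\le\delta+G(S_k)$. So with $\delta=\tau\gamma$ the new algorithm still satisfies (4.1), for its own value of $k$. Two choices of $\eta$ are of particular interest.

**Corollary 5.4.3.** Let $\frac12n^{-1/5}\le\varepsilon\le\frac12$.

(a) With $\eta=\varepsilon\omega$, the extra cost is $O(n^2(\varepsilon^{-4}\log n+\varepsilon^{-2}\log^3n))$, and

$$\|E\|_\infty\le\delta+\min\{\gamma+(n-1)\xi,\ Minadd+\varepsilon\omega\}.$$

(b) With $\eta=\varepsilon(\omega+p\sqrt T)$, the extra cost is $O(\varepsilon^{-4}n^2)$, and

$$\|E\|_\infty\le\delta+\min\{(n-1)\xi+p\sqrt n\,\gamma,\ \ Minadd+O(\varepsilon\omega\log^{3/2}n)\}.$$

**Proof.** By (5.4.1), $\|E\|_\infty-\delta$ is at most $\max\{\eta,G(A)\}$ and at most $Minadd+\eta$. The bounds follow from (3.1), from $\varepsilon\omega\le(n-1)\xi$, and from the two bounds that define $T$. The costs follow by substitution in (5.3.1). □

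Consider again the matrices of Proposition 4.1. They have $\omega<2$ and $G(A)=Minadd\le1$. With $\eta=\varepsilon\omega$, (5.4.1) gives

$$\|E\|_\infty\le\delta+\max\{2\varepsilon,Minadd\}\le1+\delta$$

for all admissible $n$ and $m$. The earlier diagonal methods give more than $(n-m)/2$.

We do not improve the known estimates of the condition number of $A+E$. In Phase One, each pivot is more than half of the largest remaining diagonal element, and the next diagonal is positive. Hence $|L_{ij}|\le\sqrt2\,L_{jj}$ there, and pivoting gives $|L_{ij}|\le L_{jj}$ in Phase Two. Together with $L_{jj}^2\ge\delta$, this yields a bound that is exponential in $n$, as in SE90.

## 6. A Randomized Version with Quadratic Extra Cost

The logarithms in Corollary 5.4.3(a) disappear if a random sketch decides when to inspect. We use the sparse random matrices of Charikar, Chen, and Farach-Colton [2004] in the cyclic trace estimator of Braverman et al. [2018].

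For a single matrix, related tests are known. Han et al. [2016] test definiteness through the trace of a polynomial. Needell, Swartworth, and Woodruff [2022] and Swartworth and Woodruff [2023] give sketches with Frobenius norm error, and Bhattacharjee et al. [2023] give deterministic tests. Here the test must be repeated at $O(n)$ operations per iteration, with an error that does not depend on $\gamma$. The bound (5.1.1) makes this possible.

**Theorem 6.1.** Fix $\varepsilon\in(0,\frac12]$ and let $\eta=\varepsilon\omega$. There is a randomized version of Algorithm 5.4.1 whose output always has the properties of $L$ and $E$ stated in Theorem 5.4.2, and hence satisfies (1.1). For every symmetric $A$ and every $\delta>0$, its expected extra cost is $O(n^2)$, with a constant that depends only on $\varepsilon$.

**Proof.** All constants in this proof may depend on $\varepsilon$. For the cost estimate we may take $n$ large enough that (5.1) holds. We may also assume that Phase One is entered, so that $D$ is positive and $\lambda_1(A)\ge-\eta/4$.

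*A criterion.* Put $\theta=\eta/2$ and $\nu=14/\varepsilon$, so that $7\omega=\nu\theta$. Let

$$M_k=(D_k+\theta I)^{-1/2}(S_k-D_k)(D_k+\theta I)^{-1/2}.$$

Call $S_k$ *good* if it would pass inspection, and *bad* if $\lambda_1(S_k)<-\eta$.

If $S_k$ is good, then $\|M_k\|_F\le\nu$ and $S_k+\theta I\succeq\frac\theta2I$. Therefore

$$D_k+\theta I\preceq S_k+\theta I+\nu\theta I\preceq(1+2\nu)(S_k+\theta I),$$

and the eigenvalues of $M_k$ lie in $[-1+\frac1{1+2\nu},\ \nu]$. Define

$$f(x)=x^2\Big(\frac{\nu-x}{\nu+1}\Big)^{2q},$$

where the integer $q$ is chosen so that $\nu^2\big(1-\frac1{(1+\nu)(1+2\nu)}\big)^{2q}\le\frac14$. Then a good $S_k$ has $\mathrm{tr}M_k^2\le\nu^2$ and $\mathrm{tr}f(M_k)\le\frac14$.

If $S_k$ is bad, then $M_k$ has an eigenvalue below $-1$, because $I+M_k$ is congruent to $S_k+\theta I$. Since $f\ge0$ everywhere, $\mathrm{tr}f(M_k)\ge1$.

*Estimating the traces.* Let $r=\lceil n^{1/3}\rceil$, and draw independent $r\times n$ matrices $V_1,\dots,V_{2q+2}$. Each column has a single nonzero element $\pm1$, and all positions and signs are uniform and independent. Put $Z_u=V_u^TV_u-I$. The diagonal of $Z_u$ is zero, and its elements above the diagonal are uncorrelated, with mean 0 and variance $1/r$. So for every fixed matrix $X$,

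$$\mathbb E\langle X,Z_u\rangle^2=\frac1r\sum_{a<b}(X_{ab}+X_{ba})^2\le\frac2r\|X\|_F^2.\tag{6.1}$$

Write $M$ for $M_k$ padded with zeros, and let $Y_{uv}=V_uMV_v^T$. For $2\le j\le2q+2$, we estimate $\mathrm{tr}M^j$ by

$$z_j=\mathrm{tr}(Y_{12}Y_{23}\cdots Y_{j1})=\mathrm{tr}\big((I+Z_1)M\cdots(I+Z_j)M\big).$$

The error is a sum of fewer than $2^j$ terms $\mathrm{tr}(Z_{u_1}M^{e_1}\cdots Z_{u_s}M^{e_s})$, with $s\ge1$, all $e_i\ge1$, and $\sum_ie_i=j$. Such a term is multilinear in $s$ independent matrices, and the squares of its coefficients sum to $\prod_i\|M^{e_i}\|_F^2\le\|M\|_F^{2j}$. Applying (6.1) once for each of these matrices bounds its mean square by $(2/r)^s\|M\|_F^{2j}$. Since $r\ge2$,

$$\mathbb E(z_j-\mathrm{tr}M^j)^2\le4^j\,\frac2r\,\|M\|_F^{2j}.\tag{6.2}$$

The polynomial $f$ has no constant or linear term, so the corresponding combination $z_f$ of the $z_j$ estimates $\mathrm{tr}f(M)$.

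Forming the matrices $Y_{uv}$ for $k=0$ costs $O(n^2)$ operations. An iteration changes $M$ by two known rank one matrices, one from $S_k$ and one from $D_k$. Updating the $Y_{uv}$ and evaluating the estimates therefore costs $O(n+r^3)=O(n)$ operations per iteration.

*The monitor.* Raise an alarm if $z_2>2\nu^2$ or $z_f>\frac12$. By (6.2) and Chebyshev's inequality, a good $S_k$ raises an alarm with probability $O(1/r)$. A bad $S_k$ fails to raise one with probability $O(1/r)$. Indeed, if $\|M\|_F>2\nu$, failure requires $z_2<\frac12\|M\|_F^2$. If $\|M\|_F\le2\nu$, it requires an error of at least $\frac12$ in $z_f$.

Run five independent copies, and inspect $S_k$ when a majority raise an alarm. Both error probabilities become $O(r^{-3})=O(1/n)$. Reject $S_k$ only if it is inspected and fails. In particular, nothing is rejected when $A$ is positive definite.

We add one safeguard. If Phase Two meets a pivot below $\delta$, discard the work and run Phase Two again with $k=0$ and $\sigma=\eta$. This succeeds because $\lambda_1(A)\ge-\eta/4$. For every outcome of the random choices, the final pivots are thus at least $\delta$ and $\|E\|_\infty\le\delta+\eta$.

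*The expected cost.* The sequence $S_1,S_2,\dots$, continued until the test on the diagonal fails, does not depend on the random choices. So the expected number of inspections that are passed is at most $n\cdot O(1/n)=O(1)$, and at most one inspection fails. Each inspection costs $O(n^2)$ operations.

The safeguard is needed only if the first bad matrix in this sequence is accepted. This has probability $O(1/n)$, and the safeguard costs $O(n^3)$ operations. Hence the expected extra cost is $O(n^2)$. □

## 7. Summary and Conclusions

The requirement that safely positive definite matrices be left unchanged need not weaken the a priori bound on $E$. The optimal bound $\gamma+(n-1)\xi$ is attained, up to the pivot tolerance, with $O(n^2\log^3n)$ extra operations deterministically or $O(n^2)$ in expectation. For fixed $\varepsilon$, the same factorizations come within $\varepsilon\|N\|_F+\delta$ of the smallest possible perturbation for each matrix. On the example of Section 4 with $m=n/2$, this improves on the earlier diagonal methods by a factor of order $n$.

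These results are theoretical. The constants are large and have not been optimized, $O(n^2)$ additional storage is used, and we have made no numerical tests or rounding error analysis. Two questions are left open. One is whether a deterministic method can attain (1.1) with $O(n^2)$ extra operations. The other is whether $\|E\|_\infty\le G(A)+\delta$ can be guaranteed at nearly quadratic extra cost for every $A$. Our bound (5.4.1) gives this when $G(A)\ge\eta$.

## 8. References

R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff, *Universal matrix sparsifiers and fast deterministic algorithms for linear algebra*, arXiv:2305.05826, 2023.

V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, and L. Yang, *Matrix norms in data streams: faster, multi-pass and row-order*, Proc. 35th International Conference on Machine Learning, 2018.

M. Charikar, K. Chen, and M. Farach-Colton, *Finding frequent items in data streams*, Theoret. Comput. Sci., 312 (2004), pp. 3-15.

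S. H. Cheng and N. J. Higham, *A modified Cholesky algorithm based on a symmetric indefinite factorization*, SIAM J. Matrix Anal. Appl., 19 (1998), pp. 1097-1110.

H. Fang and D. P. O'Leary, *Modified Cholesky algorithms: a catalog with new approaches*, Math. Prog., 115 (2008), pp. 319-349.

M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, *Frequent Directions: simple and deterministic matrix sketching*, SIAM J. Comput., 45 (2016), pp. 1762-1792.

P. E. Gill and W. Murray, *Newton-type methods for unconstrained and linearly constrained optimization*, Math. Prog., 7 (1974), pp. 311-350.

P. E. Gill, W. Murray, and M. H. Wright, *Practical Optimization*, Academic Press, London, 1981.

G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

I. Han, D. Malioutov, H. Avron, and J. Shin, *Approximating the spectral sums of large-scale matrices using Chebyshev approximations*, arXiv:1606.00942, 2016.

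J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094-1122.

J. J. Moré and D. C. Sorensen, *On the use of directions of negative curvature in a modified Newton method*, Math. Prog., 16 (1979), pp. 1-20.

D. Needell, W. Swartworth, and D. P. Woodruff, *Testing positive semidefiniteness using linear measurements*, arXiv:2204.03782, 2022.

J. Reimer, *Approximation of Hermitian matrices by positive semidefinite matrices using modified Cholesky decompositions*, arXiv:1806.03196, 2018.

R. B. Schnabel and E. Eskow, *A new modified Cholesky factorization*, SIAM J. Sci. Stat. Comput., 11 (1990), pp. 1136-1158. Theorem numbers refer to Report CU-CS-415-88, University of Colorado at Boulder.

R. B. Schnabel and E. Eskow, *A revised modified Cholesky factorization algorithm*, SIAM J. Optim., 9 (1999), pp. 1135-1148.

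W. Swartworth and D. P. Woodruff, *Optimal eigenvalue approximation via sketching*, arXiv:2304.09281, 2023.
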